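\documentclass[aps,pra,11pt,onecolumn,notitlepage,amsmath,amssymb]{revtex4-2}
\usepackage{mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Dop}{\widehat{D}_{\operatorname{op}}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}

\begin{document}

\title{An elementary proof of the Belavkin--Staszewski bound on the energy-constrained quantum reading capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Singh, Huang, and Wilde recently proved an upper bound on the reading capacity of a finite family of finite-dimensional quantum channels, valid for all adaptive protocols under an average-energy constraint. Their proof iterates a chain rule for the Belavkin--Staszewski relative entropy. We give a short, self-contained proof of the same theorem that uses no chain rule, no data-processing inequality, and no operator convexity. A spectral decomposition splits each channel into an instrument whose outcomes carry scalar likelihood ratios. The bound then follows from one application of the scalar Jensen inequality. For a positive semidefinite Hamiltonian, the same construction shows that the asymptotic bound remains valid at any fixed error $\varepsilon<1$ if the energy budget $E$ is replaced by $E/(1-\varepsilon)$.
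\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and motivation}

Quantum reading models a read-only memory as a row of quantum channels, chosen from a known family according to the stored message~\cite{Pir11,PLG11}. In the general formulation of Das and Wilde~\cite{DW19}, the reader queries the cells one after another and may prepare each probe by any quantum operation on what it has received so far. The difficulty in proving a converse is that the later probes then depend on the message and can be entangled with a workspace of unbounded size.

Singh, Huang, and Wilde~\cite[Theorem~1]{SHW26} proved a converse for this setting that accounts for the average energy of the probes and can be approximated by semidefinite programs. They compare the true memory with one that holds a fixed channel $\mathcal{S}$ in every cell. Their proof passes from the hypothesis-testing relative entropy to the Umegaki relative entropy, and from there to the Belavkin--Staszewski relative entropy $\widehat{D}$~\cite{BS82}. Its main step is to apply, at each cell, the chain rule of Huang, Lami, Singh, and Wilde~\cite{HLSW26}:
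\begin{equation}\label{eq:chain}
\widehat{D}\big(\mathcal{N}(\rho_{AR})\big\Vert\mathcal{S}(\sigma_{AR})\big)\le \widehat{D}(\rho_{AR}\Vert\sigma_{AR})+\tr\!\big[(\rho_A^T\otimes I_B)\,\Dop(\Gamma^{\mathcal{N}},\Gamma^{\mathcal{S}})\big].
\end{equation}
Here $\Gamma$ denotes a Choi operator and $\Dop$ is the operator relative entropy. The steps around~\eqref{eq:chain} can be trimmed, but~\eqref{eq:chain} itself is a substantial input: its special case $\mathcal{N}=\mathcal{S}$ is already the data-processing inequality for $\widehat{D}$.

We know of no other proof of the reading bound. The closest arguments in the literature treat channel divergences without an energy constraint, and they rely on similar inputs. Fang and Fawzi~\cite{FF21} derive their chain rule from the transformer inequality for matrix geometric means. Berta and Tomamichel~\cite{BT22} give a shorter derivation, which applies Matsumoto's reverse test~\cite{Mat18} to the two input states and then invokes quantum data processing. Huang and Wilde~\cite{HW26} handle all channel uses at once, using the operator Jensen inequality.

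\subsection{Summary of results}

We prove~\cite[Theorem~1]{SHW26} under its original hypotheses: a finite family of finite-dimensional channels, possibly with singular Choi operators, read by an arbitrary adaptive protocol under an average-energy constraint. The proof consists of Lemma~\ref{lem:instrument} and the argument following Theorem~\ref{thm:main}. Its only inputs are the spectral theorem, Choi's criterion for complete positivity, and the concavity of the scalar logarithm.

The idea is to decompose the channels and leave the reader's states alone. We write each channel as a sum of completely positive maps and attach a positive number to each summand. A run of the protocol then selects one such number per cell, and their product $L$ behaves like a classical likelihood ratio. The mean of $\log_2 L$ is exactly the sum of the terms that~\eqref{eq:chain} would accumulate. Reweighting by $1/L$ gives decoding probabilities no larger than those of the comparison memory. Jensen's inequality combines these two facts into the converse, and no divergence between quantum states appears at any point.

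We also recover the finite-blocklength inequality and the unconstrained information-radius bound of~\cite{SHW26}. For a positive semidefinite Hamiltonian, a variance estimate gives a bound at every fixed error probability below one (Proposition~\ref{prop:fixed}). We do not revisit the achievable rates of~\cite{SHW26} or its separate results on classical--quantum channels.

The building blocks have earlier sources. The decomposition in Lemma~\ref{lem:instrument} is Matsumoto's minimal reverse test~\cite[Section~4.3]{Mat18}, applied to two Choi operators. It can also be viewed as the spectral decomposition of the Radon--Nikodym derivative of one completely positive map with respect to another~\cite{Arv69,BS86,Rag03}. Related decompositions of states are used to study data processing in~\cite{RKV25}. The comparison with a constant memory is taken from~\cite{SHW26}, and our last step is the classical change-of-measure proof of Fano's inequality. Our contribution is to insert the decomposition into the adaptive protocol itself, which makes the chain rule unnecessary.

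\subsection{Paper organization}

Section~\ref{sec:prelim} fixes notation and constructs the decomposition. Section~\ref{sec:reading} recalls the reading task. Section~\ref{sec:bounds} proves the converse and then its fixed-error version, and Section~\ref{sec:discussion} concludes.

\section{Notation and Preliminaries}\label{sec:prelim}

\subsection{Channels and Choi operators}

The input system $A$ and the output system $B$ are finite dimensional. Identity maps on other systems are left implicit. The Choi operator of a linear map $\mathcal{F}_{A\to B}$ is
\begin{equation}
\Gamma^{\mathcal{F}}_{AB}\coloneqq\sum_{a,a'}|a\rangle\!\langle a'|\otimes\mathcal{F}(|a\rangle\!\langle a'|),
\end{equation}
where $\{|a\rangle\}_a$ is a fixed orthonormal basis, in which we also take transposes. The correspondence $\mathcal{F}\mapsto\Gamma^{\mathcal{F}}$ is a linear bijection, and expanding $\rho$ in this basis gives
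\begin{equation}\label{eq:choi-trace}
\tr[\mathcal{F}(\rho)]=\tr\!\big[\rho\,(\tr_B\Gamma^{\mathcal{F}})^T\big].
\end{equation}
Choi's criterion~\cite{Cho75} states that $\mathcal{F}$ is completely positive (CP) if and only if $\Gamma^{\mathcal{F}}\ge0$. Thus $\mathcal{F}$ is a channel, that is, CP and trace preserving, exactly when $\Gamma^{\mathcal{F}}\ge 0$ and $\tr_B\Gamma^{\mathcal{F}}=I_A$. We write $\mathcal{F}\preceq\mathcal{G}$ when $\mathcal{G}-\mathcal{F}$ is CP. An instrument is a finite family of CP maps whose sum is a channel.

\subsection{The operator relative entropy and an associated instrument}

For $X,Y\ge0$ with $\supp X\subseteq\supp Y$, the operator relative entropy is
\begin{equation}\label{eq:Dop}
\Dop(X,Y)\coloneqq X^{1/2}\log_2\!\big(X^{1/2}Y^{-1}X^{1/2}\big)X^{1/2}.
\end{equation}
Inverses and logarithms are taken on supports. The operator $X^{1/2}Y^{-1}X^{1/2}$ has the same support as $X$, because $Y^{-1}$ is positive definite on $\supp Y\supseteq\supp X$.

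\begin{lemma}\label{lem:instrument}
Let $\mathcal{N}_{A\to B}$ and $\mathcal{S}_{A\to B}$ be channels with $\supp\Gamma^{\mathcal{N}}\subseteq\supp\Gamma^{\mathcal{S}}$, and set $G\coloneqq\big(\tr_B\Dop(\Gamma^{\mathcal{N}},\Gamma^{\mathcal{S}})\big)^T$. There are finitely many CP maps $\mathcal{N}_j$ and numbers $t_j>0$ such that
\begin{align}
\sum_j\mathcal{N}_j&=\mathcal{N},\label{eq:sum}\\
\sum_j\tr[\mathcal{N}_j(\rho)]\log_2t_j&=\tr[\rho\,G]\quad\text{for every state }\rho_A,\label{eq:mean}\\
\sum_jt_j^{-1}\mathcal{N}_j&\preceq\mathcal{S}.\label{eq:dom}
\end{align}
\end{lemma}

\begin{proof}
Put $X\coloneqq\Gamma^{\mathcal{N}}$ and $Y\coloneqq\Gamma^{\mathcal{S}}$, and diagonalize
\begin{equation}
X^{1/2}Y^{-1}X^{1/2}=\sum_jt_j\proj{u_j},
\end{equation}
where $t_j>0$ and $\{|u_j\rangle\}_j$ is an orthonormal basis of $\supp X$. Set $|v_j\rangle\coloneqq X^{1/2}|u_j\rangle$, and let $\mathcal{N}_j$ be the CP map with Choi operator $\proj{v_j}$. Then
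\begin{equation}
\sum_j\proj{v_j}=X,\qquad\sum_j(\log_2t_j)\proj{v_j}=\Dop(X,Y).
\end{equation}
The first identity is~\eqref{eq:sum}, and the second gives~\eqref{eq:mean} by~\eqref{eq:choi-trace}.

Since $\langle v_j|Y^{-1}|v_k\rangle=t_j\delta_{jk}$, the vectors $t_j^{-1/2}Y^{-1/2}|v_j\rangle$ are orthonormal, so
\begin{equation}
\sum_jt_j^{-1}\,Y^{-1/2}\proj{v_j}Y^{-1/2}\le I.
\end{equation}
Multiply by $Y^{1/2}$ on the left and on the right. Each $|v_j\rangle$ lies in $\supp Y$, so the result is $\sum_jt_j^{-1}\proj{v_j}\le Y$, which is~\eqref{eq:dom}.
\end{proof}

For classical channels with transition probabilities $N(b|a)$ and $S(b|a)$, one can take $j$ to range over the pairs $(a,b)$ with $N(b|a)>0$. Then $t_j$ is the likelihood ratio $N(b|a)/S(b|a)$.

\section{Reading capacity of channels}\label{sec:reading}

We use the definitions of~\cite{DW19,SHW26}. From now on, $\mathcal{N}=\{\mathcal{N}^x_{A\to B}\}_{x\in\mathcal{X}}$ denotes a finite family of channels with Choi operators $\Gamma^x$. Fix a Hermitian operator $H$ on $A$, the Hamiltonian, and an energy budget $E\in\mathbb{R}$.

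An $n$-cell protocol assigns a codeword $(x_1(m),\ldots,x_n(m))\in\mathcal{X}^n$ to each message $m$ in a finite set $\mathcal{M}$. The reader is specified by an initial state $\rho_{AR_1}$, channels $\mathcal{A}^i_{BR_i\to AR_{i+1}}$ for $1\le i<n$, and a POVM $\{\Lambda^{\hat m}_{BR_n}\}_{\hat m\in\mathcal{M}}$. The dimensions of the systems $R_i$ are unrestricted. For linear maps $\mathcal{F}_1,\ldots,\mathcal{F}_n$ from $A$ to $B$, define
\begin{equation}\label{eq:P}
P(\hat m\,|\,\mathcal{F}_1,\ldots,\mathcal{F}_n)\coloneqq\tr\!\big[\Lambda^{\hat m}\,(\mathcal{F}_n\circ\mathcal{A}^{n-1}\circ\mathcal{F}_{n-1}\circ\cdots\circ\mathcal{A}^1\circ\mathcal{F}_1)(\rho_{AR_1})\big].
\end{equation}
When the $\mathcal{F}_i$ are channels, this is the distribution of the reader's guess. In general, $P$ is linear in each $\mathcal{F}_i$ and is nonnegative when all of them are CP. Changing one argument at a time therefore shows that
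\begin{equation}\label{eq:monotone}
0\preceq\mathcal{F}_i\preceq\mathcal{G}_i\ \text{ for all }i\quad\Longrightarrow\quad P(\hat m\,|\,\mathcal{F}_1,\ldots,\mathcal{F}_n)\le P(\hat m\,|\,\mathcal{G}_1,\ldots,\mathcal{G}_n).
\end{equation}

Let $\rho^{i,m}_A$ be the reduced state entering the $i$th cell when the stored message is $m$. For $\varepsilon\in[0,1)$, we call the protocol an $(n,\varepsilon,E)$ protocol if every $m\in\mathcal{M}$ satisfies
\begin{equation}\label{eq:constraints}
P\big(m\,\big|\,\mathcal{N}^{x_1(m)},\ldots,\mathcal{N}^{x_n(m)}\big)\ge1-\varepsilon,\qquad\sum_{i=1}^n\tr\!\big[H\rho^{i,m}_A\big]\le nE.
\end{equation}

\begin{definition}
Let $R^{\varepsilon,n}_{H,E}(\mathcal{N})$ be the supremum of $\log_2|\mathcal{M}|$ over all $(n,\varepsilon,E)$ protocols. The energy-constrained reading capacity is
\begin{equation}
R_{H,E}(\mathcal{N})\coloneqq\liminf_{\varepsilon\to0^+}\liminf_{n\to\infty}\frac1nR^{\varepsilon,n}_{H,E}(\mathcal{N}).
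\end{equation}
The unconstrained capacity $R(\mathcal{N})$ is the case $H=0$, $E=0$.
\end{definition}

\section{Upper bounds on the energy-constrained reading capacity}\label{sec:bounds}

\subsection{Upper bound for vanishing error}

Call a triple $(\mathcal{S},\lambda,\mu)$ \emph{feasible} if $\mathcal{S}_{A\to B}$ is a channel, $\lambda\in\mathbb{R}$, $\mu\ge0$, and for every $x\in\mathcal{X}$ we have $\supp\Gamma^x\subseteq\supp\Gamma^{\mathcal{S}}$ and
\begin{equation}\label{eq:feasible}
G^x\coloneqq\big(\tr_B\Dop(\Gamma^x,\Gamma^{\mathcal{S}})\big)^T\le\lambda I+\mu H.
\end{equation}
These are the constraints of~\cite[Theorem~1]{SHW26}, where the support condition is implicit in the use of $\Dop$.

\begin{theorem}[Singh--Huang--Wilde]\label{thm:main}
For every finite family $\mathcal{N}$ of finite-dimensional channels, every Hamiltonian $H$, and every budget $E$,
\begin{equation}\label{eq:main}
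R_{H,E}(\mathcal{N})\le\inf\big\{\lambda+\mu E:(\mathcal{S},\lambda,\mu)\text{ is feasible}\big\}.
\end{equation}
\end{theorem}

\begin{proof}
Fix a feasible triple and an $(n,\varepsilon,E)$ protocol. The numbers $q(\hat m)\coloneqq P(\hat m\,|\,\mathcal{S},\ldots,\mathcal{S})$ sum to one, so some message $m$ has $q(m)\le1/|\mathcal{M}|$. Fix this message and write $x_i\coloneqq x_i(m)$.

Apply Lemma~\ref{lem:instrument} to each pair $(\mathcal{N}^x,\mathcal{S})$ to obtain maps $\mathcal{N}^x_j$ and numbers $t^x_j$. Define random variables $J_1,\ldots,J_n,\hat M$, and $L$ by
\begin{equation}\label{eq:law}
\Pr[J_1=j_1,\ldots,J_n=j_n,\hat M=\hat m]\coloneqq P\big(\hat m\,\big|\,\mathcal{N}^{x_1}_{j_1},\ldots,\mathcal{N}^{x_n}_{j_n}\big),\qquad L\coloneqq\prod_{i=1}^nt^{x_i}_{J_i}.
\end{equation}
By~\eqref{eq:sum}, summing over an index $j_k$ restores the channel $\mathcal{N}^{x_k}$ in the $k$th cell. Hence~\eqref{eq:law} is a probability distribution, and $\Pr[\hat M=m]\ge1-\varepsilon$.

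To find the distribution of $J_i$, sum over all the other variables. The operations before the $i$th cell then prepare the probe $\rho^{i,m}_A$, and those after it preserve the trace. Thus $\Pr[J_i=j]=\tr[\mathcal{N}^{x_i}_j(\rho^{i,m}_A)]$, and
\begin{equation}\label{eq:logL}
\Ex[\log_2L]=\sum_{i=1}^n\tr\!\big[\rho^{i,m}_AG^{x_i}\big]\le n(\lambda+\mu E),
\end{equation}
where the equality uses~\eqref{eq:mean} and the inequality uses~\eqref{eq:feasible},~\eqref{eq:constraints}, and $\mu\ge0$.

Next, $1/L$ is a product of one factor per cell and $P$ is multilinear. So for every $\hat m$,
\begin{equation}\label{eq:invL}
\Ex\!\left[\frac{\mathbf{1}\{\hat M=\hat m\}}{L}\right]=P\bigg(\hat m\,\bigg|\,\sum_j\frac{\mathcal{N}^{x_1}_j}{t^{x_1}_j},\ldots,\sum_j\frac{\mathcal{N}^{x_n}_j}{t^{x_n}_j}\bigg)\le q(\hat m),
\end{equation}
where the inequality uses~\eqref{eq:dom} and~\eqref{eq:monotone}.

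Let $W\coloneqq|\mathcal{M}|$ if $\hat M=m$, and $W\coloneqq1$ otherwise. Then~\eqref{eq:invL} gives $\Ex[W/L]\le|\mathcal{M}|\,q(m)+1\le2$, and Jensen's inequality gives $\Ex[\log_2(W/L)]\le1$. Together with~\eqref{eq:logL}, this yields
\begin{equation}\label{eq:finite}
(1-\varepsilon)\log_2|\mathcal{M}|\le\Ex[\log_2W]\le\Ex[\log_2L]+1\le n(\lambda+\mu E)+1.
\end{equation}
Take the supremum over protocols, divide by $n$, and let $n\to\infty$ and then $\varepsilon\to0^+$. We obtain $R_{H,E}(\mathcal{N})\le\lambda+\mu E$ for every feasible triple.
\end{proof}

\begin{remark}
The outcomes $J_i$ exist only in the analysis and are never shown to the reader. For this reason the instrument may depend on the stored symbol $x$, and the decompositions for different symbols need not be compatible with one another.
\end{remark}

\begin{remark}
The proof in~\cite{SHW26} passes through~\eqref{eq:finite} with the binary entropy $h_2(\varepsilon)$ in place of the additive constant $1$. A different weight $W$ recovers this too. Using an independent coin, choose an event $F\subseteq\{\hat M=m\}$ of probability exactly $1-\varepsilon$. Put $W\coloneqq(1-\varepsilon)|\mathcal{M}|$ on $F$ and $W\coloneqq\varepsilon$ elsewhere. Then~\eqref{eq:invL} gives $\Ex[W/L]\le(1-\varepsilon)+\varepsilon=1$, and so
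\begin{equation}
(1-\varepsilon)\log_2|\mathcal{M}|-h_2(\varepsilon)=\Ex[\log_2W]\le\Ex[\log_2L]\le n(\lambda+\mu E).
\end{equation}
\end{remark}

Dropping the energy constraint gives the information-radius bound of~\cite[Corollary~1]{SHW26}. To state it, write $\widehat{D}(\mathcal{N}^x\Vert\mathcal{S})\coloneqq\Vert\tr_B\Dop(\Gamma^x,\Gamma^{\mathcal{S}})\Vert_\infty$ if $\supp\Gamma^x\subseteq\supp\Gamma^{\mathcal{S}}$, and $+\infty$ otherwise. Fang and Fawzi~\cite{FF21} showed that this expression equals the Belavkin--Staszewski relative entropy of the two channels.

\begin{corollary}\label{cor:radius}
For every finite family $\mathcal{N}$ of finite-dimensional channels,
\begin{equation}\label{eq:radius}
R(\mathcal{N})\le\inf_{\mathcal{S}}\max_{x\in\mathcal{X}}\widehat{D}(\mathcal{N}^x\Vert\mathcal{S}),
\end{equation}
with $\mathcal{S}$ ranging over channels from $A$ to $B$.
\end{corollary}

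\begin{proof}
Whenever $\lambda\coloneqq\max_x\widehat{D}(\mathcal{N}^x\Vert\mathcal{S})$ is finite, the triple $(\mathcal{S},\lambda,0)$ is feasible.
\end{proof}

\subsection{Upper bound for fixed error}

Since $\log_2L$ is a sum of bounded classical random variables, we can also estimate its fluctuations. This gives the following supplement to Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:fixed}
In the setting of Theorem~\ref{thm:main}, suppose that $H\ge0$ and $E\ge0$. Let $(\mathcal{S},\lambda,\mu)$ be feasible, and set $c\coloneqq\max_{x,j}|\log_2t^x_j|$, where the $t^x_j$ are the nonzero eigenvalues of $(\Gamma^x)^{1/2}(\Gamma^{\mathcal{S}})^{-1}(\Gamma^x)^{1/2}$. For all $n\in\mathbb{N}$ and $\varepsilon\in[0,1)$,
\begin{equation}\label{eq:fixed}
R^{\varepsilon,n}_{H,E}(\mathcal{N})\le n\left(\lambda+\frac{\mu E}{1-\varepsilon}\right)+c\sqrt{\frac{n}{1-\varepsilon}}+\log_2\frac{1}{1-\varepsilon}.
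\end{equation}
\end{proposition}

\begin{proof}
Keep the notation of the proof of Theorem~\ref{thm:main}. Let $\sigma_i$ be the state of the $i$th probe conditioned on the outcomes $J_1,\ldots,J_{i-1}$. Then $\Ex[\sigma_i]=\rho^{i,m}_A$, and the conditional probability that $J_i=j$ is $\tr[\mathcal{N}^{x_i}_j(\sigma_i)]$. Define
\begin{equation}
K\coloneqq\sum_{i=1}^n\tr[H\sigma_i],\qquad Z\coloneqq\sum_{i=1}^n\big(\log_2t^{x_i}_{J_i}-\tr[\sigma_iG^{x_i}]\big).
\end{equation}
We have $K\ge0$ and $\Ex[K]\le nE$, and~\eqref{eq:feasible} gives $\log_2L\le n\lambda+\mu K+Z$. By~\eqref{eq:mean}, each summand of $Z$ has mean zero and variance at most $c^2$ given the earlier outcomes. The summands are therefore uncorrelated, and $\Ex[Z^2]\le nc^2$.

Let $F\coloneqq\{\hat M=m\}$ and $s\coloneqq\Pr[F]$. By~\eqref{eq:invL}, $\Ex[1/L\,|\,F]\le1/(s|\mathcal{M}|)$. Jensen's inequality conditioned on $F$ now gives
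\begin{equation}
\log_2(s|\mathcal{M}|)\le\Ex[\log_2L\,|\,F]\le n\lambda+\frac{\mu nE}{s}+c\sqrt{\frac ns},
\end{equation}
where the second inequality uses $\Ex[K|F]\le\Ex[K]/s$ and $\Ex[Z|F]^2\le\Ex[Z^2]/s$. Since $s\ge1-\varepsilon$, the claim follows.
\end{proof}

Thus, for $H\ge0$, the rate $\limsup_{n}\frac1nR^{\varepsilon,n}_{H,E}(\mathcal{N})$ is at most the right-hand side of~\eqref{eq:main} evaluated at the budget $E/(1-\varepsilon)$. The same rescaling is familiar from classical coding under an average power constraint~\cite{Pol10}. Taking $\mu=0$ shows that the right-hand side of~\eqref{eq:radius} bounds the unconstrained rate for every $\varepsilon<1$, so it is a strong converse bound. That special case can also be derived from the geometric R\'enyi chain rule of~\cite{FF21}.

\section{Discussion}\label{sec:discussion}

\textbf{Summary: }The converse of Singh, Huang, and Wilde follows from two estimates on a single classical random variable, namely~\eqref{eq:logL} and~\eqref{eq:invL}. Matsumoto's characterization of $\widehat{D}$ explains why operator convexity can be avoided. It has two halves: an explicit classical model attains $\widehat{D}$, and no classical model does better. Only the second half uses the operator Jensen inequality~\cite[Section~6.1]{Mat18}. A proof that tracks $\widehat{D}$ through the protocol in effect returns to the best model after every cell, and so relies on the second half. A converse needs just one model with a known value of $\Ex[\log_2L]$, and~\eqref{eq:law} supplies it.

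\textbf{Future directions: }Lemma~\ref{lem:instrument} is finite dimensional, whereas the Radon--Nikodym theorem for CP maps~\cite{BS86} is not. This suggests trying the same argument on bosonic channels without truncating them. Another question is whether an equally elementary argument gives the sharper Umegaki bound of~\cite{SHW26} for jointly classical--quantum channels.

\end{document}
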